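# A Square-Root Limit on the Parsimony of Simplex Factor Models

Claude

*Autonomous unpublished manuscript*

Simplex factor models were proposed as a parsimonious alternative to latent class models for multivariate categorical data. We determine how large the saving can be when the number of categories and the total variation error are fixed. Every model with $k\ge2$ factors for $p$ variables can be approximated by $\exp\{O(\sqrt{p\log k})\}$ latent classes, whatever the distribution of the factors. We find the order of the worst-case exponent for all $k\ge 2$ and large $p$, and construct Dirichlet models that attain it. Over a wide range of the Dirichlet concentration $\alpha$ we also find the leading constant. In particular, for fixed $\alpha,\kappa>0$ and $k=\lceil p^\kappa\rceil$, the worst-case number of classes is $\exp[\{\alpha(\kappa+1/4)+o(1)\}\log^2p]$. As an application, we obtain the order of the logarithm of the minimax sample size for estimating the joint distribution when the factor distribution is unrestricted.

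KEY WORDS: Common information; Contingency table; Grade of membership; Latent class; Lower bound; Nonnegative tensor rank.

## 1. INTRODUCTION

Questionnaires and nucleotide sequences produce contingency tables with far more cells than subjects. Latent class models reduce the dimension by treating the $p$ variables as independent within each of $r$ classes, and Dunson and Xing (2009) gave a nonparametric Bayes version. Bhattacharya and Dunson (2012) instead gave each subject a vector of weights on $k$ factors. Their Theorem 2.1 compares the nonnegative PARAFAC and Tucker ranks associated with the two approaches, and they argued that a few factors can replace many classes. Their support theorem (Theorem 2.3) is nevertheless proved with one factor per class. Neither result says how large the saving can be.

Existing comparisons mainly concern exact representation. Erosheva, Fienberg, and Joutard (2007) wrote a grade of membership model as a latent class model with $k^p$ classes. Carathéodory's theorem reduces this to $\binom{p+k-1}{k-1}$, which is still exponential in $p$ when $k\ge p$. Johndrow, Bhattacharya, and Dunson (2017) bounded the nonnegative rank of sparse log-linear models. Do et al. (2025) gave identities connecting Dirichlet admixtures with the marginals of mixtures of products. Exact rank, however, also counts features of a distribution that are too small to affect inference.

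Approximation by mixtures of products has been studied in information theory. For many independent copies of a fixed table, the growth rate of the number of components is the common information of Wyner (1975); see Yu and Tan (2022). Austin (2018) related dual total correlation to approximation by such mixtures in a transportation metric. We are not aware of earlier matching bounds for mixed membership models in which both $p$ and $k$ grow.

In this article, we give such bounds for a fixed number of categories and fixed total variation error. When $\sqrt p<k\le e^{p}$, the logarithm of the worst-case number of classes has order $\{p\log(ek^2/p)\}^{1/2}$. The upper bound holds for every factor distribution, and the lower bound is attained by Dirichlet factors. Thus no other distribution on the simplex improves the order of this exponent. At a fixed Dirichlet concentration and with polynomially many factors, the saving is only quasi-polynomial, and we identify its exponent asymptotically. Section 2 states the results and Section 3 describes the two constructions behind them. Proofs are in the Appendix.

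## 2. MODEL AND MAIN RESULTS

### 2.1 Factors and Latent Classes

Let $y=(y_1,\dots,y_p)$ take values in $\{1,\dots,d\}^p$. For each variable $j$ and factor $h=1,\dots,k$, let $\lambda_h^{(j)}$ be a probability vector of length $d$. Given a distribution $Q$ on the simplex of weights $\eta=(\eta_1,\dots,\eta_k)$, the simplex factor model is

$$
P_\eta(y)=\prod_{j=1}^p\sum_{h=1}^k\eta_h\lambda^{(j)}_{hy_j},\qquad \pi=\int P_\eta\,dQ(\eta). \tag{1}
$$

Bhattacharya and Dunson (2012) took $Q=\mathrm{Diri}(\alpha\nu_1,\dots,\alpha\nu_k)$, where $\alpha>0$ and $\nu$ is a probability vector.

Fix $d\ge2$ and $\epsilon\in(0,1)$. Let $r_\epsilon(\pi)$ be the least $r$ for which a mixture of $r$ product distributions lies within total variation distance $\epsilon$ of $\pi$. The components of this mixture are unrestricted. Define $R(p,k)$ as the maximum of $r_\epsilon(\pi)$ over all models (1). Define $R(p,k,\alpha)$ as the maximum over Dirichlet models with concentration $\alpha$, with $\nu$ and the loadings free. Both are nondecreasing in $k$, since a factor can be split into two with the same loadings. Unless otherwise indicated, constants depend only on $d$ and $\epsilon$.

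Allowing an error changes the problem substantially. Let $p$ be even and $k=p/2+1$, and let $y_j$ and $y_{j+p/2}$ be binary with success probability $\eta_j$ for $j\le p/2$. Arranged with one half of $y$ indexing rows and the other indexing columns, $\pi$ is the Gram matrix of $2^{p/2}$ linearly independent polynomials. For every Dirichlet $Q$, exact representation therefore requires at least $2^{p/2}$ classes. For fixed $\alpha$, Theorem 2.2 below shows that $\exp\{O(\log^2p)\}$ classes suffice for approximation.

### 2.2 The Largest Possible Saving

Define

$$
\psi(p,k)=\begin{cases}k\log(ep/k^2), & 2\le k\le\sqrt p,\\[2pt] \min\big[\,p,\ \{p\log(ek^2/p)\}^{1/2}\big], & k>\sqrt p.\end{cases}
$$

**Theorem 2.1.** There is a constant $C$ such that, for all $p\ge C$ and $k\ge2$,

$$
C^{-1}\psi(p,k)\le\max_{\alpha>0}\log R(p,k,\alpha)\le\log R(p,k)\le C\psi(p,k).
$$

For example, $p$ factors can replace $\exp\{\Theta(\sqrt{p\log p})\}$ classes and no more. In general $\psi(p,k)\le2\sqrt{p\log k}$. Hence, for $\epsilon<1/2$ and large $p$, any model (1) with $k\ge2$ that lies within $\epsilon$ of a target $\pi^0$ satisfies

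$$
\log k\ge\frac{\{\log r_{2\epsilon}(\pi^0)\}^2}{4C^2p}. \tag{2}
$$

This limits any quantitative improvement of the support theorem of Bhattacharya and Dunson. A target that needs exponentially many classes also needs exponentially many factors, for every $Q$. By contrast, its nonnegative Tucker rank is at most $d$.

### 2.3 Role of the Dirichlet Concentration

The next result gives the leading constant when $\alpha$ is not too large. For $k>\alpha$, write

$$
\ell=\log(k/\alpha),\qquad L=\log\{p/(\alpha^2\ell)\}.
$$

**Theorem 2.2.** Let $p\to\infty$, with $k>\alpha$ depending on $p$ and $\alpha$ bounded away from zero. If $L\to\infty$ and $k/(\alpha L)\to\infty$, then

$$
\log R(p,k,\alpha)=\{1+o(1)\}\,\alpha L\,(\ell+L/4). \tag{3}
$$

The leading term depends on neither $d$ nor $\epsilon$. In particular, lowering the exponent by a fixed proportion drives the worst-case approximation error to one. For fixed $\alpha,\kappa>0$ and $k=\lceil p^\kappa\rceil$, the right side of (3) is asymptotic to $\alpha(\kappa+1/4)\log^2p$.

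The formula has a simple interpretation. With well-chosen loadings, the responses of a subject reveal about $\alpha L$ of that subject's factors. Each contributes about $\ell$ nats through its identity and, on average, $L/4$ nats through its weight.

For $k\ge\sqrt p$, a second regime begins at

$$
\alpha_*=\{p/\log(ek^2/p)\}^{1/2}.
$$

**Theorem 2.3.** There is a constant $C$ such that $\log R(p,k,\alpha)\le C(1+p/\alpha)$ for all $p,k,\alpha$. If $k\ge\sqrt p$ and $\max(\alpha_*,C)\le\alpha\le p/C$, then also $\log R(p,k,\alpha)\ge p/(C\alpha)$.

Together, these results locate the maximum in Theorem 2.1. Suppose that $k\ge\sqrt p$, that $\log k=o(p)$, and that $\alpha$ is bounded away from zero. Then $\alpha_*\to\infty$ and $\psi=p/\alpha_*$ for large $p$. If $x=\alpha_*/\alpha\to\infty$, then $L\sim2\log x$, and (3) is $O(\psi x^{-1}\log^2x)=o(\psi)$. If $x\to0$, Theorem 2.3 again gives $o(\psi)$. The largest order therefore requires $\alpha\asymp\alpha_*$.

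By equation (12) of Bhattacharya and Dunson (2012), functions of two distinct variables have correlation at most $1/(1+\alpha)$ in absolute value. In this range, then, the greatest saving for Dirichlet models occurs only when all pairwise correlations vanish.

### 2.4 Sample Size With an Unrestricted Factor Distribution

Let $n(p,k)$ be the least number of independent observations from which some estimator achieves total variation error at most $\epsilon$, with probability at least $2/3$, for every $\pi$ of the form (1).

**Corollary 2.4.** If $\epsilon<1/2$, there is a constant $C$ such that, for all $p\ge C$ and $k\ge2$,

$$
C^{-1}\psi(p,k)\le\log n(p,k)\le C\psi(p,k).
$$

## 3. APPROXIMATION SCHEME AND EXTREMAL MODELS

### 3.1 Rounding the Factors to Squares

The upper bounds use a form of the soft covering lemma (Wyner 1975; Han and Verdú 1993), whose short proof we include. Let $\eta\sim Q$ and $y\mid\eta\sim P_\eta$.

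**Lemma 3.1.** If $t\ge 0$ and some distribution $\mu$ satisfies $\mathrm{pr}\{P_\eta(y)>e^t\mu(y)\}\le\epsilon/2$, then $r_\epsilon(\pi)\le\lceil e^t/\epsilon^2\rceil$.

We construct $\mu$ by unbiased random rounding. This follows the empirical method of Maurey (Pisier 1981), which also underlies the similar rates in convex aggregation (Tsybakov 2003). To obtain the constant $1/4$ in (3), we round to a quadratic grid, a type of grid used in universal coding (Shamir 2006).

Let $\mathbb N=\{0,1,\dots\}$ and fix $m>0$. Given $\eta$, draw $V_1,\dots,V_k$ independently of each other and of $y$, with

$$
V_h\in\big\{\lfloor\sqrt{m\eta_h}\rfloor,\ \lfloor\sqrt{m\eta_h}\rfloor+1\big\},\qquad E(V_h^2\mid\eta)=m\eta_h. \tag{4}
$$

**Proposition 3.2.** Suppose that a probability mass function $\omega$ on $\mathbb N^k$ and a number $H\ge0$ satisfy $\mathrm{pr}\{\omega(V)<e^{-H}\}\le\epsilon/4$. Then, for all loadings,

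$$
\log r_\epsilon(\pi)\le H+C(1+p/m).
$$

### 3.2 Loadings That Force Many Classes

If two halves of the response vector both nearly determine a variable $S$ of high entropy, many classes are needed to coordinate them. The next lemma makes this precise. It is a variant of the rectangle arguments used for nonnegative rank (Yannakakis 1991).

**Lemma 3.3.** Let $y=(y',y'')\sim\pi$ be jointly distributed with discrete variables $S$ and $W$, where $W$ is independent of $y$. Let $\mathcal L'(W,y')$ and $\mathcal L''(W,y'')$ be sets of size at most $M$. Write $f(\cdot\mid w)$ for the conditional mass function of $S$. Suppose that, with probability at least $1-\rho$,

$$
S\in\mathcal L'(W,y')\cap\mathcal L''(W,y'')\quad\text{and}\quad f(S\mid W)\le1/N. \tag{5}
$$

Then every mixture of $r$ product distributions is at total variation distance at least $1-\rho-M\sqrt{r/N}$ from $\pi$.

We choose the loadings so that each half of $y$ is a noisy hashed sketch of $\eta$, in the manner of Cormode and Muthukrishnan (2005). Acharya et al. (2021) used hashing to estimate an $s$-sparse distribution to fixed accuracy from order $s^2\log(k/s)$ one-bit messages, and the same balance appears in $\alpha_*$. Here the weights are not sparse, and they must be recovered on many scales at once.

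**Proposition 3.4.** Put $\delta=(1-\epsilon)/10$. For each $\gamma\in(0,1)$ there is a constant $C_\gamma\ge1$, depending only on $\gamma$ and $\epsilon$, with the following property. Let $0<a\le1/2$, $\alpha\ge ka$, and $u\ge1$. Let $G_1,\dots,G_k$ be independent gamma$(a,1)$ variables, put $S_h=\lfloor\sqrt{uG_h}\rfloor$, and let $f$ be the mass function of $S=(S_1,\dots,S_k)$. Suppose that $s\in[ka,k]$ and $H$ satisfy

$$
kE\min(1,uG_1)\le s,\qquad \mathrm{pr}\{f(S)>e^{-H}\}\le\delta,
$$

and that

$$
p\ge C_\gamma(1+s)(1+u\alpha)\log(ek/s). \tag{6}
$$

Then

$$
\log R(p,k+1,\alpha)\ge H-\gamma s\log(C_\gamma u/a)-\tfrac12\log u-C_\gamma. \tag{7}
$$

If $\alpha=ka$, the same bound holds for $\log R(p,k,\alpha)$.

All the lower bounds in Theorems 2.1–2.3 follow from this proposition by different choices of $a$ and $u$.

## 4. DISCUSSION

The results confirm that Dirichlet simplex factors can save a superpolynomial number of components, even when the competing latent class model is allowed a large fixed error. They also show that a subexponential number of factors never replaces an exponential number of classes. Enriching the factor distribution does not remove this limit, which comes from all variables sharing one weight vector in (1).

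The lower bounds concern worst-case loadings, and the extremal loadings are zero or one. We have not determined the saving for loadings drawn from a default prior. The leading constant at $\alpha\asymp\alpha_*$ also remains open, as does the behavior when $\epsilon$ shrinks or $d$ grows with $p$.

## APPENDIX

### A Counting Lemma

**Lemma A.1.** Let $0<t\le k$ and $U>0$ be real, and let $w\in\mathbb N^k$. The number of $v\in\mathbb N^k$ that satisfy $\sum_hv_h^2\le U$ and differ from $w$ in at most $t$ coordinates is at most

$$
\big\{e^2(k/t)\big(1+\sqrt{U/t}\big)\big\}^t.
$$

*Proof.* Put $D=1+\sqrt{U/t}\ge\sum_{i\ge0}e^{-ti^2/U}$ and $b=t/(kD)\le1$. Give each $v\in\mathbb N^k$ the weight $\prod_{h:v_h\ne w_h}be^{-tv_h^2/U}$. The total weight is at most $(1+bD)^k\le e^t$. Each vector being counted has weight at least $b^te^{-t}$. ∎

### Proof of Lemma 3.1

Write $P_\eta=A_\eta+B_\eta$, where $A_\eta=P_\eta1(P_\eta\le e^t\mu)$. Draw $r$ independent copies of $\eta$, and let a bar denote an average over them. Since $EA_\eta(y)^2\le e^t\mu(y)\pi(y)$, the Cauchy–Schwarz inequality gives

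$$
E\|\bar A-EA_\eta\|_1\le\sum_y\{e^t\mu(y)\pi(y)/r\}^{1/2}\le(e^t/r)^{1/2}.
$$

Also, $E\|\bar B-EB_\eta\|_1\le2E\|B_\eta\|_1\le\epsilon$. For $r\ge e^t/\epsilon^2$, some realization therefore has $\|\bar P-\pi\|_1\le2\epsilon$. ∎

### Proof of Proposition 3.2

For $v\in\mathbb N^k$, let $\mu_v$ be the product distribution with marginals

$$
\mu_v^{(j)}(c)=\frac{1+\sum_hv_h^2\lambda^{(j)}_{hc}}{d+\sum_hv_h^2}.
$$

We first bound the expected Kullback–Leibler divergence of $P_\eta$ from $\mu_V$, conditionally on $\eta$. With $x=m\eta_h$ and $i=\lfloor\sqrt x\rfloor$,

$$
\mathrm{var}(V_h^2)=(x-i^2)\{(i+1)^2-x\}=x-\{x-i(i+1)\}^2\le x.
$$

Moreover, $E\exp\{-t(V_h^2-x)\}\le\exp(9t^2x/8)$ for $t\ge0$. For $x\ge1$ this is Hoeffding's lemma, because $V_h^2$ has range $2i+1\le3\sqrt x$. For $x<1$, $V_h^2$ is Bernoulli and the expectation is at most $\exp(t^2x/2)$.

Fix $j$, and put $\theta_c=\sum_h\eta_h\lambda_{hc}^{(j)}$ and $A_c=\sum_hV_h^2\lambda_{hc}^{(j)}$. Suppose that $b=m\theta_c>0$. The preceding bounds, with $t=2/9$, give

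$$
EA_c=b,\qquad \mathrm{var}(A_c)\le b,\qquad \mathrm{pr}(A_c<b/2)\le e^{-b/18}.
$$

Set $z=A_c/b-1$. The quantity $z^2-z$ is at least $-\log(1+z)$ for $z\ge-1/2$ and is positive for $z<-1/2$. Hence

$$
E\log\frac b{1+A_c}\le E(z^2-z)+b\,\mathrm{pr}(A_c<b/2)\le\frac1b+be^{-b/18}\le\frac{200}b.
$$

By Jensen's inequality and (4), the expected divergence in coordinate $j$ is

$$
\sum_{c:\theta_c>0}\theta_cE\log\frac{m\theta_c}{1+A_c}+E\log\frac{d+\sum_hV_h^2}m\le\frac{201d}m.
$$

Thus $\Lambda=\log\{P_\eta(y)/\mu_V(y)\}$ has mean at most $201dp/m$. Its negative part has mean at most $Ee^{-\Lambda}\le1$, so

$$
\mathrm{pr}\{\Lambda>4(1+E\Lambda)/\epsilon\}\le\epsilon/4. \tag{A.1}
$$

Let $\mu=\sum_v\omega(v)\mu_v$. Since $\mu\ge\omega(V)\mu_V$, Lemma 3.1 applies with $t=H+4(1+E\Lambda)/\epsilon$. ∎

### Proof of Lemma 3.3

Condition on a value $W=w$ for which (5) has probability at least $1-\rho$. The distribution of $y$ is still $\pi$. Put

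$$
A_v=\{y':v\in\mathcal L'(w,y')\},\qquad B_v=\{y'':v\in\mathcal L''(w,y'')\}.
$$

Split $\pi$ according to whether (5) holds and, if it does, according to the value $v$ of $S$. This gives one measure of mass at most $\rho$ and, for each $v$, a measure of mass at most $1/N$ supported on $A_v\times B_v$. For any mixture $\mu=\sum_{i=1}^rq_i\,\mu_i'\otimes\mu_i''$, it follows that

$$
\begin{aligned}
\sum_y\min\{\pi(y),\mu(y)\}&\le\rho+\sum_v\min\{1/N,\ \mu(A_v\times B_v)\}\\
&\le\rho+N^{-1/2}\sum_{i=1}^r\sqrt{q_i}\sum_v\{\mu_i'(A_v)\mu_i''(B_v)\}^{1/2}.
\end{aligned}
$$

The list sizes imply $\sum_v\mu_i'(A_v)\le M$ and $\sum_v\mu_i''(B_v)\le M$. Two applications of Cauchy–Schwarz bound the right side by $\rho+M\sqrt{r/N}$. The left side is one minus the total variation distance. ∎

### Proof of Proposition 3.4

Take an independent $G_0\sim\mathrm{gamma}(\alpha-ka,1)$, omitting factor $0$ if $\alpha=ka$. Put $G=\sum_{h\ge0}G_h$ and $\eta_h=G_h/G$. Then $\eta$ is Dirichlet with concentration $\alpha$ and is independent of $G\sim\mathrm{gamma}(\alpha,1)$. Write $X_h=\sqrt{uG_h}$ for $h\ge1$.

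*Step 1: the loadings.* Set

$$
\tau=\frac{\gamma\delta}{66},\qquad B=\Big\lceil\frac{72s}{\delta\tau^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{72u\alpha}{\delta\tau^2}\Big\rceil,
$$

and let $T$ be the least odd integer that is at least $8\log\{k/(\tau s)\}$. For $C_\gamma$ large enough, (6) gives $2TBn_0\le p$.

Draw independent uniformly random maps $g_1,\dots,g_T$ from $\{1,\dots,k\}$ to $\{1,\dots,B\}$. For every pair $(t,b)$, each half of $y$ receives $n_0$ variables with

$$
\lambda_{h1}^{(j)}=1\{g_t(h)=b\}\ \ (h\ge1),\qquad\lambda_{01}^{(j)}=0,\qquad\lambda^{(j)}_{h2}=1-\lambda_{h1}^{(j)}.
$$

All remaining variables are constant. Let $W$ be $\sqrt{uG}$ rounded down to a multiple of $\tau/3$. For any fixed maps, $W$ is independent of $y$.

*Step 2: estimating $X_h$ from one half.* Let $\bar y_{tb}$ be the proportion of ones among the variables of this half that are attached to $(t,b)$. Its conditional mean is $\theta_{tb}=\sum_{h\ge1:g_t(h)=b}\eta_h$. Define

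$$
\hat X_h=\operatorname*{median}_{1\le t\le T}W\sqrt{\bar y_{t,g_t(h)}},\qquad \hat S_h=\lfloor\hat X_h\rfloor.
$$

By Markov's inequality, the event

$$
\mathcal A=\Big\{\sum_{h\ge1}\min(1,uG_h)\le s/\delta,\ \ G\le\alpha/\delta\Big\}
$$

has probability at least $1-2\delta$. Condition on values of the gamma variables in $\mathcal A$, and fix $h$ and $t$. Put $b=g_t(h)$ and $D=uG\theta_{tb}-X_h^2$, the contribution of the other factors mapped to $b$. Then

$$
\big|W\sqrt{\bar y_{tb}}-X_h\big|\le\tau/3+\sqrt{uG}\,\big|\sqrt{\bar y_{tb}}-\sqrt{\theta_{tb}}\big|+\sqrt D.
$$

The binomial variance gives $E(\sqrt{\bar y_{tb}}-\sqrt{\theta_{tb}})^2\le1/n_0$. Each other factor is mapped to $b$ with probability $1/B$, so $E\min(1,D)\le s/(\delta B)$. By Markov's inequality, each of the last two terms exceeds $\tau/3$ with probability at most $1/8$. The $T$ repetitions are conditionally independent, so Hoeffding's inequality yields

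$$
\mathrm{pr}(\mathcal A,\ |\hat X_h-X_h|>\tau)\le e^{-T/8}\le\tau s/k.
$$

*Step 3: rounding.* The density of $X_h$ is proportional to $x^{2a-1}e^{-x^2/u}$, which is nonincreasing because $a\le1/2$. As $\tau\le1/4$, every integer $i\ge1$ satisfies

$$
\mathrm{pr}(|X_h-i|\le\tau)\le8\tau\,\mathrm{pr}(i-1/2\le X_h\le i-1/4).
$$

The sum over $i$ is at most $8\tau\,\mathrm{pr}(X_h\ge1/2)\le32\tau E\min(1,X_h^2)\le32\tau s/k$. Therefore $\mathrm{pr}(\mathcal A,\ \hat S_h\ne S_h)\le33\tau s/k$.

By Markov's inequality, the probability that $\mathcal A$ occurs and $\hat S$ has more than $\gamma s/2$ wrong coordinates is at most $66\tau/\gamma=\delta$. We can thus fix the maps so that, with probability at least $1-4\delta$, each half makes at most $\gamma s/2$ errors.

*Step 4: the lists.* For each half, list all $v\in\mathbb N^k$ that satisfy $\sum_hv_h^2\le uka/\delta$ and differ from that half's $\hat S$ in at most $\gamma s/2$ coordinates. Since $E\sum_hS_h^2\le uka$, both lists contain $S$ with probability at least $1-5\delta$. By Lemma A.1 and $s\ge ka$, their sizes are at most a number $M$ with

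$$
2\log M\le\gamma s\log(C_\gamma u/a).
$$

*Step 5: conditioning on $W$.* We have $E(\sqrt G-\sqrt\alpha)^2\le E(G-\alpha)^2/\alpha=1$. So, with probability at least $1-\delta$, $W$ lies in a fixed set of at most $K=2+6\tau^{-1}\sqrt{u/\delta}$ values. With probability at least $1-2\delta$, the observed value of $W$ then has mass at least $\delta/K$. Consequently, $f(S\mid W)\le Ke^{-H}/\delta$ with probability at least $1-3\delta$.

Lemma 3.3 now applies with $\rho=8\delta$ and $N=\delta e^H/K$. As $\epsilon=1-10\delta$, it gives $r_\epsilon(\pi)\ge4\delta^2N/M^2$. This is (7) for $C_\gamma$ large enough. ∎

### Two Consequences of Proposition 3.4

Since $x^ae^{-x}\le1$ and $\Gamma(1+a)\ge2/3$, for $i\ge1$ we have

$$
\mathrm{pr}(S_h=i)\le\frac a{\Gamma(1+a)}\int_{i^2/u}^{(i+1)^2/u}\frac{dx}x\le\frac{3a}i. \tag{A.2}
$$

**Lemma A.2.** There are constants $C_1,C_2\ge8$ such that the following hold.

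(i) If $k\ge2$, $\alpha\ge k/2$, and $p\ge C_1k\alpha$, then $\log R(p,k+1,\alpha)\ge(k/10)\log\{p/(k\alpha)\}$. If $\alpha=k/2$, then $k+1$ may be replaced by $k$.

(ii) If $\alpha\ge C_2$, $\ell=\log(k/\alpha)\ge C_2$, and $p\ge C_2\alpha^2\ell$, then $\log R(p,k,\alpha)\ge\alpha\ell/20$.

*Proof.* Apply Proposition 3.4 with $\gamma=1/40$.

For (i), take $a=1/2$, $s=k$, and $u=p/(4C_\gamma k\alpha)$. For large $C_1$ we have $u\ge1$, and (6) holds. The density of $\sqrt{uG_h}$ is at most $2/\sqrt{\pi u}\le\sqrt{2/u}$, so we may take $H=(k/2)\log(u/2)$. Since $k\ge2$, the right side of (7) is at least $(k/5)\log u-Ck$. This suffices when $C_1$ is large.

For (ii), take $a=\alpha/k$, $u=1$, and $s=\alpha$. Condition (6) holds for large $C_2$. We have $\mathrm{pr}(G_h\ge1)\ge a\int_1^\infty x^{-1}e^{-x}dx\ge a/5$. By Chebyshev's inequality, at least $\alpha/10$ coordinates of $S$ are nonzero, except with probability at most $20/\alpha\le\delta$. By (A.2), we may take $H=(\alpha/10)(\ell-\log3)$. The right side of (7) is then at least $3\alpha\ell/40-C\alpha$, which suffices when $C_2$ is large. ∎

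### Proof of Theorem 2.2

The assumptions imply that $\ell\to\infty$ and $\alpha L\to\infty$, and that $a=\alpha/k$ satisfies $aL\to0$. Fix $\gamma\in(0,1)$.

We use the fact that a gamma$(b,1)$ variable is the sum of the points of a Poisson process with intensity $bx^{-1}e^{-x}$ on $(0,\infty)$. Let $G_1,\dots,G_k$ be independent gamma variables with unit scale and total shape $\alpha$. A continuous, nondecreasing, concave function $\phi$ with $\phi(0)=0$ is subadditive. Hence $\sum_h\phi(G_h)$ is at most the sum of $\phi$ over all the Poisson points. That sum has mean and variance

$$
\alpha\int_0^\infty\phi(x)x^{-1}e^{-x}dx\qquad\text{and}\qquad\alpha\int_0^\infty\phi(x)^2x^{-1}e^{-x}dx. \tag{A.3}
$$

Let $u\to\infty$, and split the integrals at $1/u$ and $1$. For $\phi_1(x)=\min(1,ux)$, the mean and variance are at most $\alpha(\log u+2)$. For $\phi_2(x)=\log(1+\sqrt{ux})$, the mean is $\alpha\{\tfrac14\log^2u+O(\log u)\}$ and the variance is $O(\alpha\log^3u)$.

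*Upper bound.* For arbitrary $\nu$, write $\eta_h=G_h/G$ with $G_h\sim\mathrm{gamma}(\alpha\nu_h,1)$ and $G=\sum_h G_h$. Take $m=\alpha e^L$ in (4), so that $p/m=\alpha\ell$. Let $\omega$ be the product distribution whose coordinates have masses

$$
\omega_1(0)=1-a,\qquad\omega_1(i)=a\,i^{-1-\gamma}/\zeta(1+\gamma)\quad(i\ge1),
$$

where $\zeta$ is the Riemann zeta function. If $J$ is the number of nonzero $V_h$, then

$$
-\log\omega(V)\le2\alpha+J\{\ell+\log\zeta(1+\gamma)\}+(1+\gamma)\sum_h\log(1+\sqrt{m\eta_h}).
$$

The Chernoff bound gives $\mathrm{pr}(G<\alpha/L)\le(e/L)^\alpha\to0$. Outside this event, $m\eta_h\le uG_h$ with $u=Le^L$, and $\log u\sim L$. Given $\eta$, $J$ is a sum of independent Bernoulli variables with means $\min(1,m\eta_h)$. By (A.3) and Chebyshev's inequality,

$$
J\le(1+\gamma)\alpha L,\qquad\sum_h\log(1+\sqrt{m\eta_h})\le(1+\gamma)\alpha L^2/4
$$

with probability tending to one, uniformly in $\nu$. Proposition 3.2 gives

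$$
\log R(p,k,\alpha)\le\{(1+\gamma)^2+o(1)\}\,\alpha L(\ell+L/4).
$$

*Lower bound.* Apply Proposition 3.4 with $a=\alpha/k$, $u=e^L/L^2$, and $s=\alpha L$. For large $p$, we have $s\in[ka,k]$, and (A.3) gives $kE\min(1,uG_1)\le s$. The right side of (6) is $O(\alpha^2Lu\ell)=O(p/L)$, so (6) holds.

When $uG_h\ge1$, we have $S_h\ge\sqrt{uG_h}/2$. Thus (A.2) implies

$$
-\log f(S)\ge Z:=\sum_h1(1/u\le G_h\le1)\big\{\ell-\log6+\tfrac12\log(uG_h)\big\}.
$$

Because $aL\to0$, the density of $G_h$ is $\{1+o(1)\}ax^{-1}e^{-x}$ uniformly on $[1/u,1]$. Therefore

$$
EZ\sim\alpha\int_{1/u}^1\big\{\ell-\log6+\tfrac12\log(ux)\big\}x^{-1}e^{-x}dx\sim\alpha L(\ell+L/4).
$$

The summands of $Z$ are independent and lie in $[0,\ell+L]$, so $\mathrm{var}(Z)\le(\ell+L)EZ=o\{(EZ)^2\}$. For large $p$, we may therefore take $H=(1-\gamma)\alpha L(\ell+L/4)$.

The terms subtracted in (7) total at most $\gamma\alpha L(\ell+L)+O(L)$. Hence

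$$
\log R(p,k,\alpha)\ge\{1-5\gamma-o(1)\}\,\alpha L(\ell+L/4).
$$

Since $\gamma$ was arbitrary, (3) follows. ∎

### Proof of Theorem 2.3

*Upper bound.* Let $\mu$ be the product of the marginals of $\pi$. For $\theta_c=\sum_h\eta_h\lambda^{(j)}_{hc}$, the Dirichlet covariance formula gives $\mathrm{var}(\theta_c)\le E\theta_c/(\alpha+1)$. Bounding Kullback–Leibler divergence by chi-squared divergence in each coordinate, we find that $\Lambda=\log\{P_\eta(y)/\mu(y)\}$ has mean at most $pd/(\alpha+1)$. Inequality (A.1) holds for this $\Lambda$ as well, and Lemma 3.1 gives the claim.

*Lower bound.* Put $x=p/\alpha^2$. The condition $\alpha\ge\alpha_*$ is equivalent to $k\ge\sqrt p\,e^{(x-1)/2}$. Let $C_3=\max(C_1,2C_2^2)$, and assume $C_2\le\alpha\le p/(2C_3)$.

If $x\ge2C_2^2$, take $k'=\lceil\alpha e^{x/(2C_2)}\rceil$. Then

$$
C_2\le\frac x{2C_2}\le\log\frac{k'}\alpha\le\frac x{C_2},\qquad k'\le2\sqrt{p/x}\,e^{x/4}\le k.
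$$

Lemma A.2(ii), applied with $k'$ factors, and monotonicity give $\log R(p,k,\alpha)\ge p/(40C_2\alpha)$.

If $x<2C_2^2$, take $k'=\lfloor p/(C_3\alpha)\rfloor\ge2$. Then $k'\le x\alpha/C_3\le\alpha$ and $k'\le\sqrt{xp}/C_3\le\sqrt p/2$, so $k'+1\le k$. Lemma A.2(i) and monotonicity give $\log R(p,k,\alpha)\ge k'/10\ge p/(20C_3\alpha)$. ∎

### Proof of Theorem 2.1

*Upper bound.* For $U>0$, take $m=\epsilon U/4$, and let $\omega$ be uniform on $\{v\in\mathbb N^k:\sum_hv_h^2\le U\}$. By (4), $V$ belongs to this set with probability at least $1-\epsilon/4$. Its elements have at most $t=\min(k,U)$ nonzero coordinates. Proposition 3.2 and Lemma A.1 yield

$$
\log R(p,k)\le t\log\big\{e^2(k/t)\big(1+\sqrt{U/t}\big)\big\}+C(1+p/U).
$$

For $k\le\sqrt p$, choose $U=p/k$. Then $t=k$, and the bound is $O\{k\log(ep/k^2)\}$.

For $k>\sqrt p$, choose $U=\alpha_*$. Then $t=\alpha_*$. Since $\log(k/\alpha_*)\le\log(ek^2/p)$, the bound is $O[\{p\log(ek^2/p)\}^{1/2}]$. Finally, $R(p,k)\le d^p$ always holds.

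*Lower bound.* Let $k_0=\lfloor\sqrt{2p/C_1}\rfloor$, which is at least $2$ for large $p$. For $k\le k_0$, Lemma A.2(i) with $\alpha=k/2$ gives the bound $\psi(p,k)/20$.

For $k_0<k\le\sqrt p$, use monotonicity together with $\psi(p,k)\le2\sqrt p=O\{\psi(p,k_0)\}$.

For $k>\sqrt p$, apply Theorem 2.3 with $\alpha=\max(\alpha_*,C)$, where $C$ is the constant of that theorem. This choice is admissible for large $p$ because $\alpha_*\le\sqrt p$, and it satisfies $p/\alpha\ge\psi(p,k)/C$. ∎

### Proof of Corollary 2.4

*Lower bound.* Choose a model $\pi$ of the form (1) that maximizes $r_{2\epsilon}(\pi)$, and put $r=r_{2\epsilon}(\pi)-1$. Draw $\eta^1,\dots,\eta^r$ independently from its factor distribution, and let $\tilde\pi=r^{-1}\sum_iP_{\eta^i}$. Every realization of $\tilde\pi$ has the form (1) and lies at distance greater than $2\epsilon$ from $\pi$.

A sample of size $n$ from $\tilde\pi$ uses some index twice with probability at most $n^2/(2r)$. Given that no index is repeated, its distribution, averaged over the $\eta^i$, is $\pi^{\otimes n}$. A successful estimator falls within $\epsilon$ of $\pi$ with probability at least $2/3$ under $\pi$, and at most $1/3$ under each $\tilde\pi$. Hence $n^2\ge2r/3$, and Theorem 2.1 at accuracy $2\epsilon$ gives the lower bound.

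*Upper bound.* By Theorem 2.1, every model (1) is within $\epsilon/8$ of a mixture of $r\le e^{C\psi}$ products. Discretizing the weights and marginals gives an $\epsilon/8$-net of these mixtures whose size $N$ satisfies $\log N=O(rp\log p)$.

Given $N$ candidate distributions, the minimum distance estimator has total variation error at most three times that of the best candidate plus $O(\sqrt{\log N/n})$, with probability at least $2/3$ (Devroye and Lugosi 2001, chap. 6). Thus $n=O(rp\log p)$ observations suffice. Since $\log p=O\{\psi(p,k)\}$ uniformly in $k\ge2$, the result follows. ∎

## REFERENCES

Acharya, J., Kairouz, P., Liu, Y., and Sun, Z. (2021), "Estimating Sparse Discrete Distributions Under Local Privacy and Communication Constraints," arXiv:2011.00083.

Austin, T. (2018), "Multi-Variate Correlation and Mixtures of Product Measures," arXiv:1809.10272.

Bhattacharya, A., and Dunson, D. B. (2012), "Simplex Factor Models for Multivariate Unordered Categorical Data," *Journal of the American Statistical Association*, 107, 362–377.

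Cormode, G., and Muthukrishnan, S. (2005), "An Improved Data Stream Summary: The Count-Min Sketch and Its Applications," *Journal of Algorithms*, 55, 58–75.

Devroye, L., and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, New York: Springer.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025), "Dirichlet Moment Tensors and the Correspondence Between Admixture and Mixture of Product Models," arXiv:2509.25441.

Dunson, D. B., and Xing, C. (2009), "Nonparametric Bayes Modeling of Multivariate Categorical Data," *Journal of the American Statistical Association*, 104, 1042–1051.

Erosheva, E., Fienberg, S., and Joutard, C. (2007), "Describing Disability Through Individual-Level Mixture Models for Multivariate Binary Data," *The Annals of Applied Statistics*, 1, 502–537.

Han, T. S., and Verdú, S. (1993), "Approximation Theory of Output Statistics," *IEEE Transactions on Information Theory*, 39, 752–772.

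Johndrow, J. E., Bhattacharya, A., and Dunson, D. B. (2017), "Tensor Decompositions and Sparse Log-Linear Models," *The Annals of Statistics*, 45, 1–38.

Pisier, G. (1981), "Remarques sur un Résultat Non Publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Shamir, G. I. (2006), "On the MDL Principle for i.i.d. Sources With Large Alphabets," *IEEE Transactions on Information Theory*, 52, 1939–1955.

Tsybakov, A. B. (2003), "Optimal Rates of Aggregation," in *Learning Theory and Kernel Machines*, Berlin: Springer, pp. 303–313.

Wyner, A. D. (1975), "The Common Information of Two Dependent Random Variables," *IEEE Transactions on Information Theory*, 21, 163–179.

Yannakakis, M. (1991), "Expressing Combinatorial Optimization Problems by Linear Programs," *Journal of Computer and System Sciences*, 43, 441–466.

Yu, L., and Tan, V. Y. F. (2022), "Common Information, Noise Stability, and Their Extensions," arXiv:2211.01788.
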